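# The ball is the only smooth convex body with a ruler-and-compass projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note asks which compact convex sets can be projected onto exactly in finitely many operations. In every dimension, if a convex body has a $\mathcal C^3$ boundary and its projection can be evaluated with real arithmetic, comparisons, and square roots, then it is a Euclidean ball. Consequently, the sets on which exact linear minimization has finite cost while projection does not are dense. The proof rests on a sharp growth bound for convex functions with a closed-form proximity operator. Planar sets are classified completely, both for square roots and for arbitrary radicals. As an application, no formula in radicals projects onto an $\ell_p$ ball unless $p\in\{1,2,\infty\}$.

## 1 Introduction

**Notation 1.** Throughout, $n\ge2$, and $\mathbb R^n$ has inner product $\langle\cdot\mid\cdot\rangle$, norm $\|\cdot\|$, and closed unit ball $\mathbb B$. The letter $C$ stands for a nonempty compact convex subset of $\mathbb R^n$, called a *body* if it has interior points. Its projection, normal cone, and support function are $\operatorname{Proj}_C$, $N_C$, and $\sigma_C$, and $\operatorname{LMO}_C(x)=\operatorname{Argmin}_{c\in C}\langle c\mid x\rangle$. The *tangent cone* $T_Z(z)$ of a convex set $Z$ at $z\in Z$ is the closure of $\mathbb R_+(Z-z)$. The minimizer of $f+\frac12\|\cdot-x\|^2$ is written $\operatorname{prox}_f(x)$; see [4].

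**Assumption 1.** An algorithm is a finite computation tree with real inputs and arbitrary real constants, in one of two models.

- In the *square-root model*, it may use $+,-,\times,\div$, sign tests, and square roots of nonnegative numbers. In this model we set $q=2$.
- In the *radical model*, it may also take the real and imaginary parts of the principal $k$th root of a complex number, with $k$ fixed at each node. In this model we set $q=4$.

We write $P$ and $L(0)$ for the least depth of an algorithm that evaluates $\operatorname{Proj}_C$ and a selection of $\operatorname{LMO}_C$, respectively. The value is $+\infty$ if there is no such algorithm. Statements that name no model hold in both.

Woodstock [15] showed that one projection yields an arbitrarily accurate linear minimizer, and Hu [11] extended this to inexact projections. To turn the reduction into a comparison of complexities, [15] supposes that exact projection onto $C$ takes finitely many real operations. Which sets have this property? Polytopes and balls do. For $\ell_p$ balls with $p\notin\{1,2,\infty\}$, the survey [7] gives a formula for linear minimization but only an iterative method for projection.

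Galois theory has been used to rule out formulas for particular optimization problems at least since Bajaj [2]. For the nearest point on a given variety, the relevant invariants are the Euclidean distance degree of Draisma et al. [8] and the finer Galois width of Duff [9]. These are computed from the equations of a variety or of a family of varieties. We are not aware of an earlier result that decides the matter for all smooth convex bodies, whose boundaries may be assembled from many algebraic pieces of arbitrary degree.

The main result, Theorem 4, is that balls are the only bodies with $\mathcal C^3$ boundary for which $P<\infty$ in the square-root model. No genericity, symmetry, or strict convexity is assumed. The statement fails for $\mathcal C^{1,1}$ boundaries, and it fails in the radical model. The proof shows that a convex function whose proximity operator needs only square roots cannot leave its set of minimizers more slowly than a cubic (Proposition 3). It then produces a flatter function from the largest principal curvature of any body other than a ball. Theorem 6 classifies planar sets in both models without any smoothness hypothesis, and Corollary 7 settles the $\ell_p$ balls. The borrowed tools are the uniform position theorem [1, 10], Blaschke's rolling theorem [5], epigraphical limits [13], and the classical curve of normals (see [12]).

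## 2 Relating exact projection and curvature

Four known facts will be used; for the first two, see [3].

**(F1)** Sets defined by first-order formulas over $\mathbb R$ are semialgebraic. A first-order statement about a real closed field remains true in every real closed extension. In particular, semialgebraic sets and maps extend, through their defining formulas, to every real closed field $R\supset\mathbb R$.

**(F2)** A semialgebraic function on $(0,\delta)$ either vanishes near $0$ or is asymptotic to $cs^p$ as $s\downarrow0$, where $c\ne0$ and $p\in\mathbb Q$. If a field $K$ of characteristic zero is real closed or algebraically closed, then so is the field $K\langle\!\langle\varepsilon\rangle\!\rangle$ of Puiseux series. In the first case, $\varepsilon$ is a positive infinitesimal.

**(F3)** (Uniform position; [1, Chapter III, §1] and [10].) Let $\Gamma\subset\mathbb P^2(\mathbb C)$ be an irreducible curve of degree $d$, and let $t_1,t_2$ be algebraically independent over $\mathbb C$. The line $X_0+t_1X_1+t_2X_2=0$ meets $\Gamma$ in $d$ distinct points, whose Galois group over $\mathbb C(t_1,t_2)$ is the symmetric group $S_d$.

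**(F4)** (Rolling theorem; [5] and [14, §3.2].) Let $C$ be a body with $\mathcal C^2$ boundary and outer unit normal $\nu$. If all principal curvatures are at most $1/r$, then $c-r\nu(c)+r\mathbb B\subset C$ for every $c\in\partial C$.

For a subfield $K$ of an algebraically closed field of characteristic zero, let $K^\sharp$ be the smallest subfield that contains $K$ and is closed under square roots (under all roots, in the radical model). Call a finite group *admissible* if it is a $2$-group (a solvable group, in the radical model). Subgroups and quotients of admissible groups are admissible. By Galois theory, $K^\sharp$ is normal over $K$ and consists of the algebraic elements whose minimal polynomials have admissible Galois group. Since $S_d$ is admissible exactly when $d\le q$, in the setting of (F3),

$$
\text{one intersection point has coordinates in }\mathbb R(t_1,t_2)^\sharp\quad\Longrightarrow\quad d\le q. \tag{1}
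$$

Call a semialgebraic map $\Phi$ *solvable* if, for every real closed $R\supset\mathbb R$ and every point $x$ of the domain of $\Phi$ over $R$,

$$
\text{the coordinates of }\Phi(x)\text{ lie in }\mathbb R(x)^\sharp. \tag{2}
$$

A point over $R$ is *generic* if its coordinates are algebraically independent over $\mathbb R$. Adding successive infinitesimals to the coordinates of a real point gives a generic point infinitely close to it. The advantage of solvable maps over algorithms is that they pass easily to limits.

**Proposition 1.**

1. *A map evaluated by an algorithm is solvable.*
2. *If $(x,s)\mapsto\Psi(x,s)$ is solvable on $A\times(0,\infty)$ and $\Phi(x)=\lim_{s\downarrow0}\Psi(x,s)$ exists for every $x\in A$, then $\Phi$ is solvable.*
3. *A continuous semialgebraic map on $\mathbb R^n$ that satisfies (2) at all generic points is solvable.*

*Proof.* For the first claim, the tree is finite and each instruction is semialgebraic. By (F1), the map is semialgebraic and the same tree evaluates it over $R$. Every intermediate value lies in $\mathbb R(x)^\sharp$. For real and imaginary parts of roots, this holds because the conjugate of a $k$th root of $\alpha+i\beta$ is a $k$th root of $\alpha-i\beta$.

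The other claims use the following observation, in which $\mathbb R\subset K\subset R$:

$$
\xi\in R\langle\!\langle\varepsilon\rangle\!\rangle\cap K(\varepsilon)^\sharp\quad\Longrightarrow\quad\text{the constant coefficient }\xi_0\text{ of }\xi\text{ lies in }K^\sharp. \tag{3}
$$

Indeed, let $\overline K$ be the algebraic closure of $K$ in $R(i)$. The algebraically closed field $\overline K\langle\!\langle\varepsilon\rangle\!\rangle$ contains the splitting field $M$ of $\xi$ over $K(\varepsilon)$. The group $G=\operatorname{Gal}(\overline K/K)$ acts on series coefficientwise and fixes $K(\varepsilon)$, which gives a homomorphism $G\to\operatorname{Gal}(M/K(\varepsilon))$. Its kernel $H$ fixes $\xi$, and hence $\xi_0$. Being normal, $H$ also fixes every conjugate of $\xi_0$. The Galois group of $\xi_0$ over $K$ is thus a quotient of the admissible group $G/H$, which proves (3).

For the second claim, $\Phi$ is semialgebraic by (F1). Let $x$ be a point of $A$ over $R$. For each positive $\eta\in R$, there is a positive $\delta\in R$ such that $\|\Psi(x,s)-\Phi(x)\|<\eta$ whenever $0<s<\delta$. This persists over $R\langle\!\langle\varepsilon\rangle\!\rangle$, so $\Phi(x)$ is the constant coefficient of $\Psi(x,\varepsilon)$. Now apply (3) with $K=\mathbb R(x)$.

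For the third claim, use descending induction on the transcendence degree of $\mathbb R(x)$. If $x$ is not generic, some coordinate is algebraic over the field generated by the others. Adding $\varepsilon$ to that coordinate gives a point $x'$ of larger transcendence degree, so $\Phi(x')$ has coordinates in $\mathbb R(x)(\varepsilon)^\sharp$. By continuity and the preceding argument, its constant coefficient is $\Phi(x)$, and (3) applies. ∎

In particular, $P<\infty$ forces $C$, the fixed-point set of $\operatorname{Proj}_C$, to be semialgebraic. The obstruction we are after lies at a center of curvature inside $C$, where $\operatorname{Proj}_C$ is the identity. The next result brings such a point to the boundary of a smaller set.

**Proposition 2.** *Let $C=D+r\mathbb B$, where $D$ is compact and convex and $r>0$. If $\operatorname{Proj}_C$ is solvable, then so is $\operatorname{Proj}_D$.*

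*Proof.* The set $D=\{u\mid u+r\mathbb B\subset C\}$ is semialgebraic. By Proposition 1, it suffices to check (2) at a generic point $x\notin D$. Write $x=u+tv$, where $u=\operatorname{Proj}_D(x)$, $t>0$, and $\|v\|=1$. Then $c=u+rv$ lies in $\partial C$, and $u=\operatorname{Proj}_D(c)$.

By (F1), applied to the real closure of $\mathbb R(c)$, the field $E=\mathbb R(u,v)$ is algebraic over $\mathbb R(c)$. Some nonzero polynomial vanishes on $\partial C$, so $E$ has transcendence degree at most $n-1$. Since $x$ is generic, $t$ is transcendental over $E$.

The substitution $t\mapsto t+r$ is therefore an automorphism of $E(t)$ over $E$. It fixes $u$ and sends $x$ to $x'=c+tv$. We have

$$
c=\operatorname{Proj}_C(x'),\qquad u=c-r\,\frac{x'-c}{\|x'-c\|},
$$

so each coordinate of $u$ has admissible Galois group over $\mathbb R(x')$. Applying the inverse automorphism gives the same conclusion over $\mathbb R(x)$. ∎

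Let $\mathcal F$ be the class of lower semicontinuous convex functions $f\colon\mathbb R^n\to[0,+\infty]$ with semialgebraic epigraph and nonempty zero set $Z_f$, for which $(\lambda,x)\mapsto\operatorname{prox}_{\lambda f}(x)$ is solvable on $(0,\infty)\times\mathbb R^n$.

**Proposition 3 (Closed forms limit flatness).** *Let $f\in\mathcal F$ and $z\in Z_f$. Suppose that $s_k\downarrow0$, $e_k\to e$, and*

$$
f(z+s_ke_k)=o\big(s_k^{\,q+1}\big). \tag{4}
$$

*Then $e\in T_{Z_f}(z)$.*

*Proof.* Call $g\in\mathcal F$ *flat* if it is positively homogeneous of some rational degree $p>q+1$ and takes a value in $(0,\infty)$. We show that a counterexample yields a flat function, and then that no flat function exists.

*Step 1: if (4) holds and $e\notin T:=T_{Z_f}(z)$, then some flat function vanishes on $T$.*

For every small $\eta>0$, the ball $e+\eta\mathbb B$ misses $T$. Hence

$$
m_\eta(s)=\min_{w\in e+\eta\mathbb B}f(z+sw)
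$$

is positive for $s>0$. It is semialgebraic, and by (4) it is finite at $s_k$ for large $k$, so it is finite for all small $s$. By (F2) and (4), $m_\eta(s)\sim c_\eta s^{p_\eta}$ with $c_\eta>0$ and rational $p_\eta>q+1$. There are uncountably many radii, so two of them, $\eta<\eta'$, have the same exponent $p$. Set

$$
f_s(w)=s^{-p}f(z+sw).
$$

The epigraphs of the $f_s$ are closed, convex, and contain the origin. The distance from any fixed point to $\operatorname{epi}f_s$ is a bounded semialgebraic function of $s$, so it converges as $s\downarrow0$. Thus the epigraphs converge in the Painlevé–Kuratowski sense. Their limit, which is semialgebraic by (F1), is the epigraph of a lower semicontinuous convex function $g\ge0$ with $g(0)=0$. Equivalently [13, Proposition 7.2], along every sequence $s\downarrow0$ and for every $w$,

$$
\liminf f_s(w_s)\ge g(w)\ \text{ for all }w_s\to w,\qquad f_s(w_s)\to g(w)\ \text{ for some }w_s\to w. \tag{5}
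$$

Since $f_s(tw)=t^pf_{st}(w)$ for $t>0$, the function $g$ is positively homogeneous of degree $p$. If $w\in\mathbb R_+(Z_f-z)$, then $f_s(w)=0$ for small $s$, so $g$ vanishes on $T$. Let $w^*$ be a cluster point of minimizers of $f_s$ over $e+\eta\mathbb B$. As $w^*$ is interior to $e+\eta'\mathbb B$, (5) gives $c_{\eta'}\le g(w^*)\le c_\eta$.

It remains to check that $g\in\mathcal F$. A change of variables gives

$$
\operatorname{prox}_{\lambda f_s}(x)=s^{-1}\big(\operatorname{prox}_{\lambda s^{2-p}f}(z+sx)-z\big).
$$

After replacing $s$ by $s^j$, where $j$ is the denominator of $p$, this is a solvable map of $(\lambda,x,s)$. Its norm is at most $\|x\|$, because $\operatorname{prox}_{\lambda f_s}$ is nonexpansive and fixes $0$. By (5), each of its cluster points as $s\downarrow0$ minimizes $\lambda g+\frac12\|\cdot-x\|^2$. It therefore converges to $\operatorname{prox}_{\lambda g}(x)$, and Proposition 1 gives $g\in\mathcal F$.

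*Step 2: an extremal flat function.*

Suppose that flat functions exist. Choose one, $g$, of degree $p$ and with zero cone $Z$, for which the subspace $V=Z\cap(-Z)$ has the largest possible dimension. For $z\in Z$, $w\in\operatorname{dom}g$, and $t\in(0,1)$, convexity gives $g(z+(1-t)w)\le tg(z/t)+(1-t)g(w)$. Letting $t\downarrow0$ yields $g(z+w)\le g(w)$. In particular, $g$ is invariant under translations by $V$. Moreover,

$$
(\forall z\in Z\smallsetminus V)\qquad \operatorname{dom}g\subset T_Z(z). \tag{6}
$$

Indeed, $g(z+sw)\le s^pg(w)$ for $w\in\operatorname{dom}g$. If such a $w$ were outside $T_Z(z)$, Step 1 would produce a flat function vanishing on $T_Z(z)\supset V+\mathbb Rz$, contrary to the choice of $g$.

*Step 3: there are a unit vector $e$ and $c\in(0,\infty)$ such that*

$$
g(e)=c\qquad\text{and}\qquad(\forall w\in\mathbb R^n)\quad g(w)\ge c\max\{\langle e\mid w\rangle,0\}^p. \tag{7}
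$$

If $Z=V$, let $e$ minimize $g$ over the unit sphere of $V^\perp$. The minimum $c$ is finite and positive, and $g(w)\ge c\|\operatorname{Proj}_{V^\perp}w\|^p$, which gives (7).

Otherwise, set $A=V^\perp\cap\operatorname{dom}g$ and $Z'=V^\perp\cap Z$, so that $Z=V\oplus Z'$. Both $Z'\smallsetminus\{0\}$ and $A\smallsetminus Z'$ are nonempty. Take $w\in A\smallsetminus Z'$ and let $z=\operatorname{Proj}_Z(w)\in Z'$. Then $w-z\in N_Z(z)$ and $\langle w\mid w-z\rangle=\|w-z\|^2>0$, so $w\notin T_Z(z)$. By (6), $z\in V\cap Z'=\{0\}$, which means that $w$ lies in the polar cone $Z^\circ$.

The convex set $A$ is thus covered by the closed sets $Z'$ and $Z^\circ$, which meet only at $0$. By connectedness, every segment from $Z'\smallsetminus\{0\}$ to $A\smallsetminus Z'$ contains $0$. Hence $A=\mathbb Re$ and $Z'=-\mathbb R_+e$ for a unit vector $e$. With $c=g(e)$, the inequality in (7) is an equality on $\operatorname{dom}g=V+\mathbb Re$, and it is trivial elsewhere.

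*Step 4: the contradiction.*

Let $\lambda,t>0$. The two sides of the inequality in (7) agree on $\mathbb R_+e$, so

$$
\operatorname{prox}_{\lambda g}(te)=\rho e,\qquad\text{where }\rho>0\text{ solves }\rho+\lambda cp\rho^{p-1}=t.
$$

By (F1), this also holds at a generic positive pair $(\lambda,t)$. There, $\rho$ and $\rho^{p-1}=(t-\rho)/(\lambda cp)$ lie in $\mathbb R(\lambda,t)^\sharp$. Write $p-1=a/b$ in lowest terms, so that $a>qb\ge q$. The point $(\rho,\rho^{p-1})$ lies on the irreducible curve $Y^b=X^a$ of degree $a$ and on the line $1-X/t-(\lambda cp/t)Y=0$. The two coefficients of this line are algebraically independent and generate $\mathbb R(\lambda,t)$. Thus (1) gives $a\le q$, a contradiction. ∎

**Remark 1.** The exponent in (4) is optimal in both models. The proximity operator of $\lambda\|\cdot\|^{q+1}$ is found by solving $\rho+(q+1)\lambda\rho^q=\|x\|$, so $\|\cdot\|^{q+1}\in\mathcal F$. Formulas of this type for several exponents appear in [6].

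**Theorem 4.** *Let $C\subset\mathbb R^n$ be a convex body with $\mathcal C^3$ boundary. In the square-root model, $P<\infty$ if and only if $C$ is a Euclidean ball.*

*Proof.* Projection onto a ball takes one square root. Conversely, suppose that $P<\infty$. Let $\nu$ be the outer unit normal of $\partial C$, let $1/r$ be the maximum of all principal curvatures, and set $D=\{u\mid u+r\mathbb B\subset C\}$. By (F4), the convex subset $D+r\mathbb B$ of $C$ contains $\partial C$. Hence

$$
C=D+r\mathbb B\qquad\text{and}\qquad\sigma_C=\sigma_D+r\|\cdot\|.
$$

It follows that the points of $\partial C$ are exactly the points $u+rv$ with $u\in D$, $v\in N_D(u)$, and $\|v\|=1$, and that $\nu(u+rv)=v$. By Propositions 1 and 2, $\operatorname{Proj}_D$ is solvable.

Fix $u\in D$, and set $N=N_D(u)$ and $f=\sigma_{D-u}$. Then $f\ge0$ and $Z_f=N$. Moreau's identity [4] reads

$$
\operatorname{prox}_{\lambda f}(x)=x-\lambda\big(\operatorname{Proj}_D(u+x/\lambda)-u\big),
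$$

so $f\in\mathcal F$. Let $v\in N$ be a unit vector and let $c=u+rv$. We claim that

$$
e\perp v\quad\text{and}\quad \mathrm d\nu_c(re)=e\qquad\Longrightarrow\qquad e\in T_N(v). \tag{8}
$$

Take a $\mathcal C^3$ curve $\gamma$ in $\partial C$, defined around $0$, with $\gamma(0)=c$ and $\gamma'(0)=re$. The function $\varphi(s)=\|\gamma(s)-u\|-r$ is $\mathcal C^3$ and vanishes at $0$. It is nonnegative because $u+r\mathbb B\subset C$, so $\varphi'(0)=0$. Differentiating $\langle\nu(\gamma)\mid\gamma'\rangle=0$ gives $\langle v\mid\gamma''(0)\rangle=-r\|e\|^2$, and therefore

$$
r\varphi''(0)=\|\gamma'(0)\|^2+r\langle v\mid\gamma''(0)\rangle=0.
$$

Nonnegativity now forces $\varphi'''(0)=0$. Consequently,

$$
f\big(\nu(\gamma(s))\big)=\langle\gamma(s)-u\mid\nu(\gamma(s))\rangle-r\le\varphi(s)=o(s^3).
$$

Since $\nu(\gamma(s))=v+se+o(s)$, Proposition 3 with $q=2$ proves (8).

Next, let $w\in N$. For small $s\ge0$, the unit vector $v_s=(v+sw)/\|v+sw\|$ lies in $N$, so $\nu(u+rv_s)=v_s$. Differentiating at $0^+$ shows that $e=w-\langle w\mid v\rangle v$ satisfies the hypothesis of (8). So does $-e$, and hence $-e\in T_N(v)$. The convex cone $T_N(v)$ contains $N$ and $\pm v$, so it contains $\pm w$. Thus $T_N(v)=\operatorname{span}N$, and $v$ lies in the relative interior of $N$.

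This holds for every unit vector of $N$, so $N\smallsetminus\{0\}$ is both open and closed in $(\operatorname{span}N)\smallsetminus\{0\}$. The latter set is connected when its dimension is at least two. We conclude that

$$
(\forall u\in D)\qquad\dim N_D(u)\ge2\quad\Longrightarrow\quad N_D(u)\text{ is a linear subspace}. \tag{9}
$$

Now choose $c=u+rv$ to be a point at which $1/r$ is a principal curvature. By (8), $\operatorname{span}N_D(u)$ contains both $v$ and a principal direction orthogonal to $v$. By (9), $W=N_D(u)$ is a subspace of dimension at least two. Thus $D\subset u+W^\perp$, so every normal cone of $D$ contains $W$ and, by (9), is a subspace.

Finally, let $x\in\mathbb R^n$ and $u'\in\operatorname{LMO}_D(x)$. Then $-x\in N_D(u')$, so also $x\in N_D(u')$, and $\langle\cdot\mid x\rangle$ is constant on $D$. As $x$ is arbitrary, $D$ is a single point and $C$ is a ball. ∎

For example, the ellipsoid $A\mathbb B$, with $A$ invertible, has the linear minimizer $-AA^{\mathsf T}x/\|A^{\mathsf T}x\|$ for $x\neq0$. Unless it is a ball, it has $P=\infty$ in the square-root model. The same gap occurs near every set.

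**Corollary 5 (Linear minimization is strictly cheaper on a dense class).** *In the square-root model, every nonempty compact convex subset of $\mathbb R^n$ is a Hausdorff limit of bodies with $L(0)<\infty=P$.*

*Proof.* Up to translation, it suffices to approximate a polytope $Q=\operatorname{conv}\{v_1,\dots,v_l\}$ with $0$ in its interior. For $m=2^k\ge8$ and $\eta>0$, the sublinear function

$$
h(x)=\Big(\sum_{j=1}^l\max\{\langle v_j\mid x\rangle,0\}^m\Big)^{1/m}+\eta\|x\|
$$

is the support function of a body $C$. For $x\ne0$, the point $\nabla h(-x)\in\operatorname{LMO}_C(x)$ can be evaluated with $k+1$ square roots, so $L(0)<\infty$.

Away from $0$, the function $h$ is $\mathcal C^4$, and $\nabla^2h(x)$ is positive definite on $x^\perp$. Since $\eta\mathbb B$ is a summand of $C$, each boundary point has only one unit normal. Hence $\nabla h$ is a $\mathcal C^3$ embedding of the unit sphere onto $\partial C$. As $k\to\infty$ and $\eta\to0$, these bodies converge to $Q$. They are therefore eventually not balls, and Theorem 4 applies. ∎

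**Remark 2.** Theorem 4 fails for $\mathcal C^{1,1}$ boundaries. For every polytope $Q$, the body $Q+r\mathbb B$ has such a boundary, and its projection is obtained from $\operatorname{Proj}_Q$ with one square root.

In the plane, smoothness can be dropped altogether. The boundary of a semialgebraic $C\subset\mathbb R^2$ is a finite union of points, segments, and *curved arcs*, that is, open semialgebraic analytic arcs whose curvature does not vanish. Set $u(\theta)=(\cos\theta,\sin\theta)$ and $h(\theta)=\sigma_C(u(\theta))$. A curved arc is parametrized over an interval of angles by $\gamma=hu+h'u'$, and its normal line at $\gamma(\theta)$ is $\{x\mid\langle x\mid u'(\theta)\rangle=h'(\theta)\}$.

The *curve of normals* $\Gamma\subset\mathbb P^2(\mathbb C)$ of the arc is the Zariski closure of the points $[-h'(\theta):-\sin\theta:\cos\theta]$. It is an irreducible curve defined over $\mathbb R$. Its degree $d$, which we call the *normal degree* of the arc, counts the complex normals through a general point. It equals $1$ for a circle and $4$ for a noncircular ellipse [12, Example 3.6].

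**Theorem 6 (Classification in the plane).** *Let $C\subset\mathbb R^2$ be nonempty, compact, and convex.*

1. *In the square-root model, $P<\infty$ if and only if $\partial C$ is a finite union of points, segments, and circular arcs.*
2. *In the radical model, $P<\infty$ if and only if $C$ is semialgebraic and every curved arc of $\partial C$ has normal degree at most $4$.*

*Proof.* Fix a curved arc of a semialgebraic set $C$. The function field $E=\mathbb C(\cos\theta,\sin\theta,h')$ is algebraic over $\mathbb C(\cos\theta,\sin\theta)$, so it is closed under differentiation. We first note that

$$
h\in E\qquad\text{and}\qquad[E:\mathbb C(\Gamma)]\le2. \tag{10}
$$

Let $h^k+a_1h^{k-1}+\cdots=0$ be the minimal equation of $h$ over $E$. Its derivative $(kh'+a_1')h^{k-1}+\cdots=0$ has coefficients in $E$ and smaller degree. Hence $kh'+a_1'=0$, and $h\in E$. For the second assertion, $\mathbb C(\Gamma)=\mathbb C(\tan\theta,h'/\cos\theta)$ contains $\cos^2\theta$, and adjoining $\cos\theta$ gives $E$.

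*Sufficiency.* Given $x$, it is enough to compute a list of bounded length that contains $\operatorname{Proj}_C(x)$. Sign tests then discard the entries outside $C$ and select the nearest remaining one. List $x$, the individual points in the decomposition of $\partial C$, the projections of $x$ onto the segments, and its radial projections onto the circles that carry circular arcs. This suffices in the square-root model.

If $d=1$, then $h'=\langle x_0\mid u'\rangle$ for some $x_0$. Thus $h-\langle x_0\mid u\rangle$ is constant, and the arc is circular. If $2\le d\le4$, substitute $X_0=-x_1X_1-x_2X_2$ into the equation of $\Gamma$. As $\Gamma$ contains no line, the result is a nonzero binary form of degree $d$, whose real roots can be found by radicals. These give at most $2d$ candidates for $u(\theta)$, each with $h'=\langle x\mid u'\rangle$. By (10), $\gamma$ is a rational function of $(u,h')$, except at finitely many angles where a denominator vanishes. List the resulting points whenever they are defined, together with the points of the arc at the exceptional angles.

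*Necessity.* Suppose that $P<\infty$, so that $C$ is semialgebraic, and fix a curved arc. The points $x=\gamma(\theta)+tu(\theta)$ with $t>0$ fill an open set. For each of them, the line through $x$ and $\operatorname{Proj}_C(x)$ is a point of $\Gamma$ that satisfies $X_0+x_1X_1+x_2X_2=0$. By (F1), the same is true at a generic point $x$ of this open set. There the line has coordinates in $\mathbb R(x)^\sharp$, so (1) gives $d\le q$.

It remains to exclude $d=2$. This is a form of the classical fact that the arc length of a conic is not algebraic, and we give a direct proof. If $d=2$, then

$$
\kappa h'^2+\ell_1(u)h'+\ell_2(u)=0,
$$

where $\kappa\in\mathbb R$ and $\ell_j$ is a real form of degree $j$. Rotating $C$ shifts $\theta$, and translating $C$ adds an arbitrary linear form in $u$ to $h'$. Set $w=e^{i\theta}$, so that $\mathrm dh/\mathrm dw=h'/(iw)$.

If $\kappa=0$, then $\ell_1\ne0$ by irreducibility. A rotation and a translation give $h'=\alpha/\cos\theta$ with $\alpha\ne0$. Then $E=\mathbb C(w)$, and $\mathrm dh/\mathrm dw=-2i\alpha/(w^2+1)$ has simple poles. No rational function has such a derivative, which contradicts (10).

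If $\kappa\ne0$, a translation and a rotation give

$$
h'^2=\alpha+\beta\cos2\theta=\alpha+\tfrac\beta2(w^2+w^{-2})=:Q(w),
$$

where $\alpha^2\ne\beta^2$ by irreducibility. If $\beta=0$, then $E=\mathbb C(w)$ and $\mathrm dh/\mathrm dw$ again has a simple pole. If $\beta\ne0$, then $Q$ has four simple nonzero roots, and (10) gives $h=\rho_0+\rho\sqrt Q$ with $\rho_0,\rho\in\mathbb C(w)$ and $\sqrt Q=h'$. Comparing coefficients of $\sqrt Q$ in $\mathrm dh/\mathrm dw$ yields

$$
\frac{\mathrm d\rho}{\mathrm dw}+\frac{\rho}{2Q}\frac{\mathrm dQ}{\mathrm dw}=\frac1{iw}. \tag{11}
$$

Suppose that $\rho$ has order $k<0$ at $w_0\in\mathbb C$. The left side of (11) then has order exactly $k-1\le-2$, because its leading coefficient carries the nonzero factor $k$, $k+\frac12$ (at a root of $Q$), or $k-1$ (at $0$). This is impossible. If $\rho$ grows like $w^k$ at infinity with $k>0$, then the left side grows like $(k+1)w^{k-1}$, which is also impossible. So $\rho$ is a constant, and it is nonzero by (11). The left side then has poles at the roots of $Q$, a contradiction. ∎

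Thus ellipses have $P<\infty$ in the radical model, and Theorem 4 does not extend to that model. Radicals are nevertheless insufficient for the $\ell_p$ balls.

**Corollary 7 (No formula projects onto an $\ell_p$ ball).** *Let $p\in(1,\infty)\smallsetminus\{2\}$, and let $C$ be the unit $\ell_p$ ball of $\mathbb R^n$. In the radical model, $P=\infty$, whereas $L(0)<\infty$ for rational $p$.*

*Proof.* With $p^*=p/(p-1)$, the linear minimizer of $x\neq0$ has coordinates $-\operatorname{sign}(x_j)(|x_j|/\|x\|_{p^*})^{p^*-1}$, which proves the second claim.

Points of a coordinate plane project into that plane, so we may take $n=2$ for the first claim. Since $1-(1-s^p)^{1/p}\sim s^p/p$, (F2) shows that $C$ is not semialgebraic when $p$ is irrational. Otherwise, write $p-1=a/b$ in lowest terms and set $m=a+b\ge3$.

The curved arc in the positive quadrant consists of the points $(\xi^b,\tau^b)$ with $\xi,\tau>0$ and $\xi^m+\tau^m=1$, and its normal direction is $(\xi^a,\tau^a)$. Hence $\Gamma$ is the image of the smooth projective curve $\xi^m+\tau^m=\omega^m$ under

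$$
\psi=\big[\,\xi^a\tau^b-\xi^b\tau^a:\ \tau^a\omega^b:\ -\xi^a\omega^b\,\big].
$$

In the chart $\omega=1$, (10) gives $\xi^b,\tau^b\in E$. The identities $\tau^a=\xi^a\tan\theta$ and $\xi^a(\xi^b+\tau^b\tan\theta)=1$ then give $\xi^a,\tau^a\in E$. Since $a$ and $b$ are coprime, $\xi,\tau\in E$, and so $\deg\psi\le2$ by (10).

By Bézout's theorem, $d\cdot\deg\psi=m^2-\delta$, where $\delta$ counts, with multiplicity, the common zeros on the curve of the three forms that define $\psi$. At such a zero, $\omega=0$, and $\zeta=\xi/\tau$ satisfies $\zeta^a=\zeta^b$ and $\zeta^{a+b}=-1$. Then $\zeta^{2a}=\zeta^{2b}=-1$, so coprimality forces $\zeta=\pm i$, with $a$ and $b$ odd. The line $\omega=0$ meets the curve transversally, so each of these at most two zeros has multiplicity at most $b$.

Thus $\delta=0$ if $m=3$, and $\delta\le2(m-1)$ in general. In all cases $2d\ge m^2-\delta\ge9$. Hence $d\ge5$, and Theorem 6 gives $P=\infty$. ∎

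## 3 Conclusion

**Remark 3.** These results concern exact evaluation with a bounded number of operations. They do not prevent fast iterative projection onto an ellipsoid or an $\ell_p$ ball. They also leave intact the error bound of [15], which holds however the projection is obtained.

When the finiteness hypothesis of [15] is read in the square-root model, balls are the only $\mathcal C^3$ bodies that satisfy it, although exact linear minimization has finite cost on a dense class of such bodies.

Two cases remain open. The first is the radical model in dimension three and higher. Rotating an ellipse about an axis gives an example with $P<\infty$, since projection reduces to a meridian plane. The second is the range of smoothness between Remark 2 and Theorem 4. In the plane, Theorem 6 closes this gap, because a continuous curvature that takes finitely many values is constant.

**Question.** *In the radical model, is every convex body in $\mathbb R^3$ with analytic boundary and $P<\infty$ a body of revolution?*

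**Conjecture.** *Theorem 4 holds for $\mathcal C^2$ boundaries in every dimension.*
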